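\documentclass{llncs}
\usepackage{amsmath,amssymb}

\def\rar{\rightarrow}
\def\sm{\hbox{\rm SM}}
\def\rv{\hbox{\rm RV}}
\def\gr{\hbox{\rm Ground}}
\def\tow{\hbox{\rm tow}}
\def\K{{\cal K}}
\def\nexp{\hbox{\rm 2NEXPTIME}}

\title{\bf Grounding without the Small Predicate Property:\\
Stable Models of Pair-Safe Sentences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
The stable models of a safe sentence can be found by grounding, but in
these models no predicate holds of an unnamed element. We define pair-safe
sentences, whose stable models can make essential use of such elements. This
class of function-free sentences includes all safe sentences, and also all
loosely guarded disjunctive programs with arbitrary choice rules. We prove that
a pair-safe sentence with a stable model has a finite one, and that grounding
it with a computable number of additional constants preserves its
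variable-free consequences. That number has no elementary bound.
Nevertheless, the problem of deciding these consequences is elementary: it is
\nexp-complete.
\end{abstract}

\section{Introduction}

According to the definition in \cite{fll07}, a stable model of a first-order
sentence is an interpretation in the sense of classical logic. Its universe can
have any size, and its elements need not be named by constants. Answer set
solvers, on the other hand, begin by grounding: they replace quantifiers with
finite conjunctions and disjunctions over the available constants.

Lee, Lifschitz and Palla \cite{llp} showed that grounding does not change the
stable models of a function-free sentence if the sentence is safe. They offered
this theorem as a step towards non-Herbrand answer set programming, in which
one could reason about unnamed elements. Their proof, however, rests on the
``small predicate property'': in a stable model of a safe sentence, every
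argument of a true atom is named. The unnamed elements are present, but they
have no effect. In this paper we ask what remains of the grounding theorem when
they do have an effect.

Consider, for instance, the conjunction of the universal closures of the
formulas
\begin{equation}\label{ex}
\begin{array}{l}
e(x,y)\lor\neg e(x,y),\qquad e(x,y)\rar e(y,x),\\
\neg(e(x,y)\land e(y,z)\land e(x,z)),\\
p_1(x)\lor p_2(x)\lor p_3(x),\\
e(x,y)\land p_i(x)\land p_i(y)\rar w,\qquad w\rar p_i(x)\qquad(i=1,2,3).
\end{array}
\end{equation}
The first two lines choose a triangle-free graph on the universe. The others
are written so that $w$ holds in a stable model iff this graph is not
3-colorable. Thus the question whether $\neg w$ holds in all stable models is
the question whether all triangle-free graphs are 3-colorable. The smallest
counterexample has 11 vertices \cite{chv74}. Grounding (\ref{ex}) with ten
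constants gives the wrong answer, and grounding it with eleven or more gives the
right one.

We show that such a threshold exists, and can be computed, for a large class of
function-free sentences, which we call {\sl pair-safe}. The safety test in
\cite{llp} examines what happens to a formula when atoms containing a given
variable are made false. Our definition allows universally quantified variables
to fail that test, provided that every {\it pair} of them passes a similar one.
The class includes all safe sentences. It also includes the loosely guarded
programs of Heymans, Van Nieuwenborgh and Vermeir \cite{hvv08}, and their
extension by disjunctive heads. The decision procedure in \cite{hvv08} relies
on the absence of such heads. It uses a translation into a guarded fixed point
logic, whose models can be unraveled into trees, and the stable models
of~(\ref{ex}) that satisfy $w$ do not survive unraveling.

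The main results are these.
\begin{itemize}
\item Every finite part of a stable model of a pair-safe sentence is contained
in a finite stable model (Proposition~\ref{prop-fin}).
\item The problem whether a variable-free formula holds in all stable models of
a pair-safe sentence is decidable, and \nexp-complete
(Proposition~\ref{prop-dec}).
\item Grounding a pair-safe sentence with a computable number of additional
constants preserves its variable-free consequences
(Proposition~\ref{prop-gr}).
\item That number is not bounded by any tower of exponentials of fixed height
(Proposition~\ref{prop-tow}).
\end{itemize}
So grounding is a complete method for pair-safe sentences, but in the worst case
it is nonelementarily less efficient than a method that builds no stable model.

The positive results depend only on a property of the {\it classical} models of
a universal sentence, closure under free amalgamation
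(Propositions~\ref{prop-am} and~\ref{prop-conv}). This property allows us to
apply two combinatorial theorems, due to Hodkinson and Otto \cite{ho03} and to
Ne\v set\v ril and R\"odl \cite{nr77}. Earlier uses of these tools are discussed
in Section~\ref{sec:rel}.

\section{Review: Stable Models}\label{sec:rev}

Formulas in this paper may contain equality and object constants, but no other
function constants. They are built using $\bot,\land,\lor,\rar,\forall,\exists$,
and $\neg G$ stands for $G\rar\bot$. The signature $\sigma(F)$ consists of the
object and predicate constants of~$F$, and $c(F)$ is the set of its object
constants. We assume that $c(F)\neq\emptyset$. This can be achieved by
conjoining $c=c$ for a new constant~$c$, and we omit that conjunct in examples.

An interpretation $I$ is given by a universe, the values of the object
constants, and the set $T_I$ of its true {\sl atoms} $p(a_1,\dots,a_m)$, where
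$p$ is a predicate constant and the $a_i$ are elements of the universe. An
element is {\sl named} if it is the value of a constant. Different constants may
have the same value. A {\sl substructure} of $I$ is its restriction to a set
that includes all named elements. The smallest substructure is the {\sl base}
of $I$. It determines the truth values of all variable-free formulas.

For $H\subseteq T_I$, the relation $(H,I)\models G$, under an assignment of
values to variables, is defined as follows:
\begin{itemize}
\item $(H,I)\models p(t_1,\dots,t_m)$ if the corresponding atom belongs to $H$;
\item $(H,I)\models G_1\rar G_2$ if $I\models G_1\rar G_2$ and, in addition,
$(H,I)\not\models G_1$ or $(H,I)\models G_2$;
\item the clauses for $=,\bot,\land,\lor,\forall,\exists$ are the classical ones.
\end{itemize}
An interpretation $I$ of $\sigma(F)$ is a {\sl stable model} of a sentence $F$
if $I\models F$ and there is no proper subset $H$ of $T_I$ with
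$(H,I)\models F$. This is the condition expressed by the second-order sentence
$\sm[F]$ from \cite{fll07}. Two sentences are {\sl strongly equivalent} iff they
are satisfied by the same pairs $(H,I)$ \cite{lpv07}.

We will use the following standard facts. If $(H,I)\models G$ then
$I\models G$. We have $(H,I)\models\neg G$ iff $I\models\neg G$. Every pair
satisfies all intuitionistically provable formulas. The {\sl choice formula}
$\forall{\bf x}(p({\bf x})\lor\neg p({\bf x}))$ is satisfied by $(H,I)$ iff $H$
contains all atoms of $T_I$ formed with $p$.

For a nonempty finite set {\bf c} of object constants, $\gr_{\bf c}[F]$ is
obtained from $F$ by recursively replacing $\forall xG(x)$ with
$\bigwedge_{c\in{\bf c}}G(c)$ and $\exists xG(x)$ with
$\bigvee_{c\in{\bf c}}G(c)$.

\section{Pair-Safe Sentences}\label{sec:def}

Let $F$ be a conjunction of sentences in prenex form. We first adapt the
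definition of safety from \cite{llp}, which incorporates ideas of \cite{cpv09},
to the case when only some arguments of predicates are confined to named
elements.

An occurrence of an expression in a formula is {\sl positive} or {\sl negative}
according to whether it lies in the antecedents of an even or an odd number of
implications. It is {\sl strictly positive} if that number is zero. A
{\sl position} is a pair $(p,j)$, which refers to the $j$-th argument of the
predicate constant $p$. For a set $P$ of positions and a quantifier-free formula
$G$, the set $\rv_P(G)$ of {\sl restricted variables} is defined by recursion:
\begin{itemize}
\item $\rv_P(p(t_1,\dots,t_m))$ consists of the variables $t_j$ with
$(p,j)\in P$;
\item $\rv_P(x=c)=\rv_P(c=x)=\{x\}$ for a variable $x$ and a constant $c$;
\item $\rv_P(G_1\land G_2)=\rv_P(G_1)\cup\rv_P(G_2)$;
\item $\rv_P(G_1\lor G_2)=\rv_P(G_1)\cap\rv_P(G_2)$;
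\item $\rv_P(G)=\emptyset$ in all other cases.
\end{itemize}
Consider the following condition on $P$: in each matrix of $F$, every strictly
positive occurrence of a variable $x$ at a position from $P$ lies in a
subformula $G_1\rar G_2$ with $x\in\rv_P(G_1)$. The condition is preserved by
unions, so that there is a largest set satisfying it. Its members are the
{\sl closed positions} of $F$, and $\rv$ without a subscript refers to this
set.\footnote{The remaining positions are analogous to the affected positions
of \cite{cgk13}.}

For a variable $y$, let $G^y$ be the result of replacing by $\bot$ each atomic
part $A$ of $G$ with $y\in\rv(A)$. Below, ``provable'' means provable in
intuitionistic propositional logic. A quantifier $\forall y$ in a conjunct with
matrix $M$ is {\sl safe} if every occurrence of $y$ in $M$ lies in
\begin{itemize}
\item a positive occurrence of a subformula $G$ such that $G^y$ is provable, or
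\item a negative occurrence of a subformula $G$ such that $\neg G^y$ is provable.
\end{itemize}
Safety of $\exists y$ is defined in the same way, with ``positive'' and
``negative'' interchanged.

We say that $F$ is {\sl pair-safe} if each of its conjuncts has the form
\begin{equation}\label{conj}
\forall x_1\cdots\forall x_k\,Q_1y_1\cdots Q_ly_l\,M\qquad(k,l\geq0),
\end{equation}
where $M$ is quantifier-free and
\begin{itemize}
\item[(i)] the quantifiers $Q_1y_1,\dots,Q_ly_l$ are safe;
\item[(ii)] for all $i\neq j$, replacing by $\bot$ each atomic part of $M$ that
contains both $x_i$ and $x_j$ turns $M$ into a classical tautology.
\end{itemize}

A sentence that is safe in the sense of \cite{llp} is pair-safe: all its
positions are closed, and we can take $k=0$. The unsafe sentence
$\forall x(\neg q(x)\rar p(x))$ is pair-safe, because (ii) is vacuous for $k=1$.
A choice rule $G\rar p({\bf x})\lor\neg p({\bf x})$ satisfies (ii) for every
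quantifier-free $G$. A rule
\begin{equation}\label{rule}
L_1\land\dots\land L_m\rar A_1\lor\dots\lor A_n,
\end{equation}
where the $L_i$ are literals and the $A_i$ are atomic, satisfies (ii) if it is
{\sl loosely guarded}, that is, if any two distinct variables of the rule occur
together in a positive~$L_i$. In particular, (\ref{ex}) is pair-safe. In our
lower bounds we use only {\sl guarded programs}: conjunctions of choice formulas
and universal closures of rules (\ref{rule}) that have at most one variable or
have a positive $L_i$ containing all their variables.

The two conditions can be used together. In the conjunction of
$$\begin{array}{l}
\forall xy(\mathit{class}(y)\rar\mathit{in}(x,y)\lor\neg\mathit{in}(x,y)),\\
\forall xyz(\mathit{in}(x,y)\land\mathit{sub}(y,z)\rar\mathit{in}(x,z))
\end{array}$$
and any variable-free facts, all positions except $(\mathit{in},1)$ are closed.
The second rule is not loosely guarded. But $\forall y$ and $\forall z$ are
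safe, so that the conjunction is pair-safe.

\section{Free Amalgamation}\label{sec:am}

By a {\sl universal sentence} we mean a conjunction of sentences
$\forall{\bf x}M$ with quantifier-free $M$. For a pair-safe $F$, let $F^\circ$
be the universal sentence obtained by grounding the quantifiers $Q_jy_j$ in each
conjunct (\ref{conj}) over $c(F)$, while keeping the quantifiers $\forall x_i$.

An interpretation $I$ is a {\sl free amalgam} of its substructures $J$ and $K$
if its universe is the union of their universes and $T_I=T_J\cup T_K$. Any two
interpretations with a common substructure $D$ can be freely amalgamated
``over $D$,'' after renaming their other elements apart. A sentence is
{\sl preserved under free amalgamation} if every free amalgam of two of its
classical models is again a model.

\begin{proposition}\label{prop-am}
For any pair-safe sentence $F$, the sentence $F^\circ$ has the same stable
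models as $F$ and is preserved under free amalgamation.
\end{proposition}

The next two lemmas adapt the proofs of Propositions 1 and 2 from \cite{llp}.
Call an atom {\sl tame} if its arguments at closed positions are named, and call
$I$ tame if all atoms in $T_I$ are.

\begin{lemma}\label{lem-tame}
All stable models of $F$ and of $F^\circ$ are tame.
\end{lemma}

\begin{proof}
Let $H$ be the set of tame atoms of an interpretation $I$, and fix an
assignment. By induction on a quantifier-free $G$, if $(H,I)\models G$ then all
variables in $\rv(G)$ have named values. Say that $x$ is {\sl exposed} in $G$ if
it has a strictly positive occurrence at a closed position that lies in no
subformula $G_1\rar G_2$ of $G$ with $x\in\rv(G_1)$. We claim that if
$I\models G$, and all variables exposed in $G$ have named values, then
$(H,I)\models G$.

The only nontrivial case of the induction is when $G$ is $G_1\rar G_2$. Assume
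$(H,I)\models G_1$. Then $I\models G_1$, and hence $I\models G_2$. A variable
exposed in $G_2$ is exposed in $G$ or belongs to $\rv(G_1)$, so that its value
is named. By the induction hypothesis, $(H,I)\models G_2$.

No variable is exposed in a matrix $M$ of $F$. Hence $I\models M$ implies
$(H,I)\models M$, under every assignment. This implication is inherited by
formulas built from instances of the matrices using
$\land,\lor,\forall,\exists$, in particular by $F$ and $F^\circ$. If $I$ is a
stable model of either sentence, it follows that $H=T_I$.
\qed\end{proof}

\begin{lemma}\label{lem-safe}
If $I$ is tame and $H\subseteq T_I$, then $(H,I)\models F$ iff
$(H,I)\models F^\circ$.
\end{lemma}

\begin{proof}
For an assignment $s$, let $v_s(G)$ be 2 if $(H,I)\models G$ under $s$, be 0 if
$I\not\models G$, and be 1 otherwise. Conjunction and $\forall$ take the minimum
of these values, and disjunction and $\exists$ take the maximum. The value of
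$G_1\rar G_2$ is 2 if $v_s(G_1)\leq v_s(G_2)$, and $v_s(G_2)$ otherwise. Thus
the value of a formula is monotone in the values of positive occurrences of
subformulas, and antitone in the values of negative ones.

Let $\forall y$ be a safe quantifier in (\ref{conj}). Assume that $s(y)$ is
unnamed and that $s'$ differs from $s$ only on $y$. Since $I$ is tame,
$v_s(G)=v_s(G^y)$ for every subformula $G$ of $M$. Take the maximal occurrences
among those described in the definition of a safe quantifier. They are disjoint,
and $y$ does not occur outside them. Under $s$, the positive ones have value 2
and the negative ones have value 0. Consequently $v_s(M)\geq v_{s'}(M)$. The
inequality persists when we apply the quantifiers that follow $\forall y$,
whether they range over all elements or over the named ones. Hence the range of
$\forall y$ can be restricted to the named elements. For a safe $\exists y$ the
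inequality is reversed, and the conclusion is the same.
\qed\end{proof}

\medskip\noindent{\it Proof of Proposition~\ref{prop-am}.}
The first assertion follows from the two lemmas. For the second, let $I$ be a
free amalgam of models $J$, $K$ of $F^\circ$, and assign values to the variables
$x_1,\dots,x_k$ of a conjunct. If all values are in $J$, or all are in $K$, then
the corresponding matrix of $F^\circ$ is true in $I$. Otherwise some $x_i$ has
its value outside $J$, and some $x_j$ has its value outside $K$. These values
are distinct, and no true atom contains both. So every atomic part of $M$
containing both $x_i$ and $x_j$ is false. By (ii), $M$ is true for all values of
$y_1,\dots,y_l$.
\qed

\medskip
Among universal sentences, condition (ii) captures preservation under free
amalgamation exactly.

\begin{proposition}\label{prop-conv}
A universal sentence is preserved under free amalgamation iff it is strongly
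equivalent to a pair-safe sentence of the same signature in which $l=0$ for
every conjunct~(\ref{conj}).
\end{proposition}

A {\sl clique} of $I$ is a set of unnamed elements in which any two distinct
members occur together in a true atom.

\begin{lemma}\label{lem-clique}
Let $F$ be preserved under free amalgamation, and let $I$ be finite. If $F$
holds in every substructure of $I$ whose unnamed elements form a clique of~$I$,
then $I\models F$.
\end{lemma}

\begin{proof}
By induction on the size of $I$. If distinct unnamed elements $a$ and $b$ do not
occur together in a true atom, then $I$ is a free amalgam of the substructures
obtained by removing $a$ and by removing $b$. Both inherit the hypothesis.
\qed\end{proof}

\medskip\noindent{\it Proof of Proposition~\ref{prop-conv}.}
The ``if'' part follows from Proposition~\ref{prop-am}, because strongly
equivalent sentences have the same classical models. Conversely, let
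$F=\bigwedge_i\forall{\bf x}_iM_i$ be preserved under free amalgamation. Call an
interpretation critical if it falsifies $F$ and none of its proper substructures
does. Every interpretation falsifying $F$ has a critical substructure. A
critical interpretation has at most $\max_i|{\bf x}_i|$ unnamed elements, and by
Lemma~\ref{lem-clique} they form a clique.

For each critical $J$, up to isomorphism, assign distinct variables {\bf x} to
its unnamed elements. Let $\delta_J$ be the conjunction of all literals over
{\bf x} and the constants, including equalities and inequalities, that are true
in $J$. Then $\bigwedge_J\forall{\bf x}\neg\delta_J$ is classically equivalent
to $F$. It follows that
$$\bigwedge_J\forall{\bf x}\neg\delta_J\ \land\
  \bigwedge_i\forall{\bf x}_i(\neg\neg M_i\rar M_i)$$
is satisfied by the same pairs $(H,I)$ as $F$. The conjuncts of the first group
are loosely guarded, and the matrices of the second group are tautologies.
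\qed

\section{Finite Stable Models}\label{sec:fin}

\begin{proposition}\label{prop-fin}
Every finite substructure of a stable model of a pair-safe sentence $F$ is a
substructure of a finite stable model of $F$.
\end{proposition}

In view of Proposition~\ref{prop-am}, we assume in the lemmas of this section
and the next that $F$ is a universal sentence preserved under free amalgamation.

Let $I$ be a model of $F$. An atom $\alpha\in T_I$ is {\sl forced} in $I$ if it
belongs to every $H\subseteq T_I$ such that $(H,I)\models F$. Thus $I$ is stable
iff all its true atoms are forced.

\begin{lemma}\label{lem-forced}
An atom is forced in a model $I$ of $F$ iff it is forced in some finite
substructure of $I$.
\end{lemma}

\begin{proof}
If $J$ is a substructure of $I$ and $(H,I)\models F$, then
$(H\cap T_J,J)\models F$, since $F$ is universal. This proves the ``if'' part.
For the converse, treat the statements $\beta\in H$, for $\beta\in T_I$, as
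propositional variables. The requirement that $(H,I)$ satisfy one instance of a
matrix of $F$ is a propositional formula in these variables. If $\alpha$ is not
forced in any finite substructure, then every finite set of these formulas is
consistent with $\alpha\notin H$. By compactness, $\alpha$ is not forced in $I$.
\qed\end{proof}

The lemma does not yet give a finite stable model. A substructure that forces
$\alpha$ contains other atoms, which may need still more elements to be forced.
We will close this process by means of symmetry.

The {\sl cell} of an atom $\alpha\in T_I$ is the substructure formed by the
named elements and the arguments of $\alpha$. The {\sl type} of $\alpha$ is the
isomorphism class of the pair $(D,\alpha)$, where $D$ is its cell. There are
finitely many types.

Fix a base $C$, that is, an interpretation all of whose elements are named. For
a set $\Theta$ of types, let $\K(\Theta)$ be the class of finite models of $F$
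with base $C$ in which the types of all true atoms belong to $\Theta$. The cell
of an atom is the same in every substructure containing that atom. Therefore
$\K(\Theta)$ is closed under substructures and free amalgams. We say that
$\Theta$ {\sl supports} a type $\theta$ if some member of $\K(\Theta)$ has a
forced atom of type $\theta$. This relation is monotone in $\Theta$. The set
$\Theta$ is {\sl self-supporting} if $C\in\K(\Theta)$ and $\Theta$ supports each
of its members.

\begin{lemma}\label{lem-self}
The following conditions are equivalent:
\begin{itemize}
\item[(a)] $F$ has a stable model with base $C$;
\item[(b)] there is a self-supporting set of types;
\item[(c)] $F$ has a finite stable model with base $C$.
\end{itemize}
\end{lemma}

The proof uses the following theorem. In it, a clique of a relational structure
is a set in which any two distinct elements occur together in a tuple of some
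relation.

\medskip\noindent{\bf Extension Theorem} \cite{ho03}.
{\it Every finite structure $A$ of a finite relational signature is a
substructure of a finite structure $B$ such that every isomorphism between
substructures of $A$ extends to an automorphism of $B$, and every clique of $B$
is mapped into $A$ by some automorphism of $B$.}

\medskip
To apply theorems of this kind in the presence of constants, we use the
following device. If $D$ is a finite substructure of $I$, let $I/D$ be the
relational structure, possibly empty, on the elements of $I$ outside $D$. It has
one relation for each predicate constant and each way of filling some of its
argument places (possibly none, but not all) with elements of $D$. That relation
consists of the tuples that complete the atom to a member of $T_I$. Every
structure of this signature whose universe is disjoint from $D$ is $I/D$ for
exactly one $I$ extending $D$. Under this correspondence, embeddings correspond
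to embeddings that fix $D$ pointwise, and free amalgams correspond to free
amalgams.

\medskip\noindent{\it Proof of Lemma~\ref{lem-self}.}
Clearly (c) implies (a). Assume that $I$ is a stable model with base $C$, and
let $\Theta$ be the set of types of its true atoms. All finite substructures of
$I$ belong to $\K(\Theta)$. By Lemma~\ref{lem-forced}, $\Theta$ is
self-supporting.

Now let $\Theta$ be self-supporting. For each $\theta\in\Theta$, choose
$W_\theta\in\K(\Theta)$ with a forced atom $\alpha_\theta$ of type $\theta$. Let
$J\in\K(\Theta)$ be the free amalgam of all $W_\theta$ over $C$; if $\Theta$ is
empty, take $J=C$. Apply the Extension Theorem to $J/C$, and write the resulting
structure as $K/C$. We will show that $K$ is a stable model.

Every substructure of $K$ whose unnamed elements form a clique is isomorphic to
a substructure of $J$, and hence satisfies $F$. By Lemma~\ref{lem-clique},
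$K\models F$.

Take any $\beta\in T_K$. Its unnamed arguments form a clique, so that an
automorphism of $K$ maps $\beta$ to some $\alpha\in T_J$. The type $\theta$ of
$\alpha$ belongs to $\Theta$. There is an isomorphism from the cell of $\alpha$
to the cell of $\alpha_\theta$ that maps $\alpha$ to $\alpha_\theta$. Both cells
are substructures of $J$, so that this isomorphism extends to an automorphism
of~$K$. By composition, some automorphism of $K$ maps $\beta$ to
$\alpha_\theta$. The atom $\alpha_\theta$ is forced in $K$ by
Lemma~\ref{lem-forced}, and therefore so is $\beta$.
\qed

\medskip\noindent{\it Proof of Proposition~\ref{prop-fin}.}
For each element of the given substructure, introduce a new constant $c$ to name
it, and conjoin $c=c$ to $F$. The resulting sentence $F_1$ is pair-safe, and its
stable models are the expansions of the stable models of $F$. The given
substructure becomes the base of one of them. It remains to apply
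Proposition~\ref{prop-am} to $F_1$, and Lemma~\ref{lem-self} to $F_1^\circ$.
\qed

\section{Deciding Entailment}\label{sec:dec}

\begin{proposition}\label{prop-dec}
The following problem is \nexp-complete: given a pair-safe sentence $F$ and a
variable-free formula $Q$ of the signature $\sigma(F)$, decide whether $\sm[F]$
entails $Q$. It is \nexp-hard even if $F$ is a guarded program and $Q$ is
$\bot$.
\end{proposition}

Here \nexp\ is nondeterministic time $2^{2^{n^{O(1)}}}$. The proposition extends
to universal sentences $Q$: replace their variables by new constants $c$, and
conjoin the formulas $c=c$ to $F$.

The difficulty with the upper bound is that the definition of support refers to
models of unbounded size. We will show that if an atom can be omitted in each of
these models, then it can be omitted in all of them by a single rule that
inspects only a few elements at a time.

Let $r$ be an upper bound on the arities in $F$ and on the number of variables
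in a conjunct. Fix $\Theta$ and a type $\theta$, represented by $(D,\alpha)$. If
$D\notin\K(\Theta)$ then $\Theta$ does not support $\theta$, because
$\K(\Theta)$ is closed under substructures. So assume that $D\in\K(\Theta)$.

An {\sl ordered extension} is a member of $\K(\Theta)$ that has $D$ as a
substructure, together with a linear order on its elements outside $D$.
Embeddings between ordered extensions are required to fix $D$ pointwise and to
preserve the order. Let $S_1,\dots,S_q$ list, once for each isomorphism class,
the ordered extensions with at most $r$ elements outside $D$. A
{\sl certificate} against $\theta$ is a sequence of sets
$H_j\subseteq T_{S_j}\setminus\{\alpha\}$, for $1\leq j\leq q$, such that
\begin{itemize}
\item $(H_j,S_j)\models F$ for every $j$, and
\item $e^{-1}(H_j)=H_i$ for every embedding $e:S_i\rar S_j$.
\end{itemize}

\begin{lemma}\label{lem-cert}
The set $\Theta$ does not support $\theta$ iff there is a certificate against
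$\theta$.
\end{lemma}

The proof uses the following theorem; see also \cite{ehn21} for this
formulation.

\medskip\noindent{\bf Ne\v set\v ril--R\"odl Theorem} \cite{nr77}.
{\it Let a class of finite relational structures be closed under isomorphisms,
substructures and free amalgams. For any linearly ordered members $S$, $B$ of
the class and any $m$, there is a linearly ordered member $W$ with the following
property. For every coloring of the embeddings $S\rar W$ with $m$ colors, there
is an embedding $f:B\rar W$ such that the embeddings $f\circ e$, for
$e:S\rar B$, all have the same color. (All embeddings here preserve the order.)}

\medskip
By passing from $W$ to $W/D$, we can apply it to ordered extensions.

\medskip\noindent{\it Proof of Lemma~\ref{lem-cert}.}
Assume that there is a certificate, and let $W\in\K(\Theta)$ have a true atom of
type $\theta$. After renaming elements, that atom is $\alpha$ and its cell
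is~$D$. Order the elements outside $D$ arbitrarily. For each set $X$ of at most
$r$ of them, the restriction of $W$ to $D\cup X$ is isomorphic to exactly one
$S_j$, by a unique isomorphism. Let $H_X$ be the copy of $H_j$ in this
restriction. The second condition on certificates shows that, for
$Y\subseteq X$, the set $H_Y$ consists of the atoms of $H_X$ over $D\cup Y$.

Let $H$ consist of the atoms $\beta\in T_W$ such that $\beta\in H_Y$, where $Y$
is the set of arguments of $\beta$ outside $D$. Then, for every $X$ as above,
the atoms of $H$ over $D\cup X$ are exactly those of $H_X$. Each instance of a
matrix of $F$ is evaluated within one of the sets $D\cup X$. Consequently
$(H,W)\models F$. Since $\alpha\notin H$, the atom $\alpha$ is not forced in $W$.

Conversely, assume that $\Theta$ does not support $\theta$. Let $B_0$ be the
free amalgam of $S_1,\dots,S_q$ over $D$, with a linear order extending their
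orders. For $j=1,\dots,q$, let $B_j$ be given by the Ne\v set\v ril--R\"odl
Theorem for $S_j$, $B_{j-1}$ and $m=2^{|T_{S_j}|}$. (If $S_j$ is $D$, we can
take $B_j=B_{j-1}$.) The atom $\alpha$ is not forced in $B_q$, so that
$(H,B_q)\models F$ for some $H$ that does not contain $\alpha$.

Color each embedding $e:S_j\rar B_q$ with the set $e^{-1}(H)$. Using the
defining properties of $B_q,B_{q-1},\dots,B_1$ in turn, we obtain an embedding
$f:B_0\rar B_q$ such that, for every $j$, the set $(f\circ e)^{-1}(H)$ is the
same for all embeddings $e:S_j\rar B_0$. There is at least one such $e$; denote
the set by $H_j$. It does not contain $\alpha$, and $(H_j,S_j)\models F$ because
$F$ is universal. Finally, if $e':S_i\rar S_j$ is an embedding then
$e\circ e'$ embeds $S_i$ in $B_0$, so that
$$H_i=(f\circ e\circ e')^{-1}(H)=(e')^{-1}(H_j).$$
Thus the sets $H_j$ form a certificate.
\qed

\medskip
A {\sl refutation} of the base $C$ is a sequence
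$\Theta_0\supset\Theta_1\supset\dots\supset\Theta_s$ with the following
properties. The set $\Theta_0$ consists of all types whose cells have base $C$.
Each $\Theta_{i+1}$ is obtained from $\Theta_i$ by removing one type $\theta$,
and either the cell of $\theta$ is not in $\K(\Theta_i)$, or the step is
accompanied by a certificate against $\theta$ relative to $\Theta_i$. Finally,
$C\notin\K(\Theta_s)$.

\begin{lemma}\label{lem-ref}
The sentence $F$ has no stable model with base $C$ iff $C$ has a refutation.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem-cert}, a type can be removed from $\Theta_i$ exactly when
$\Theta_i$ does not support it. Since support is monotone, a self-supporting set
is contained in every $\Theta_i$. If there is such a set then
$C\in\K(\Theta_i)$ for all $i$, and there is no refutation. If there is none,
remove unsupported types for as long as possible. The last set $\Theta_s$
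supports all its members but is not self-supporting, so that
$C\notin\K(\Theta_s)$. It remains to apply Lemma~\ref{lem-self}.
\qed\end{proof}

\medskip\noindent{\it Proof of Proposition~\ref{prop-dec}: upper bound.}
Let $n$ be the length of the input. The sentence $F^\circ$ can be computed in
exponential time, and we can take $r=n$ for it. By Proposition~\ref{prop-am} and
Lemma~\ref{lem-ref}, $\sm[F]$ entails $Q$ iff every base that falsifies $Q$ has
a refutation with respect to $F^\circ$.

Bases, cells and the extensions $S_j$ have at most $3n$ elements, and hence at
most $n(3n)^n$ true atoms. Up to isomorphism, there are doubly exponentially
many of them. So the refutations of all bases, including their certificates,
have doubly exponential total size. We guess them. To check them, we need to
list the extensions $S_j$ and the embeddings between them for each step, and to
evaluate $F^\circ$ on interpretations with at most $3n$ elements. This takes
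doubly exponential time.
\qed

\medskip\noindent{\it Proof of Proposition~\ref{prop-dec}: lower bound.}
We use the following problem, which is \nexp-hard by the encoding of Turing
machines in \cite[Section~6.1]{bgg97}. We are given a finite set of tiles,
binary relations {\it Hor} and {\it Ver} on it, and tiles $t_0,\dots,t_{n-1}$.
Let $L=2^{2^n}$. The question is whether tiles can be assigned to the points of
the torus $\mathbb{Z}_L\times\mathbb{Z}_L$ so that horizontal neighbors satisfy
{\it Hor}, vertical neighbors satisfy {\it Ver}, and the point $(i,0)$ carries
$t_i$ for $i<n$. We construct a guarded program $F$ that has a stable model iff
there is no such tiling. It has three parts.

The first part consists of $\neg(0=1)$, where $0$ and $1$ are object constants,
and the choice formulas for a binary predicate $g_0$ and for predicates $b^1$,
$b^2$ of arity $n+1$. For an element $a$, the truth values of $b^j(a,s)$ for
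$s\in\{0,1\}^n$ are the digits of a number in $\mathbb{Z}_L$: the string $s$,
read in binary, is the index of a digit. The two numbers, for $j=1,2$, form a
point of the torus, which we call the {\sl location} of $a$.

The second part compares locations. It contains the rules
$$g_i(x,y,{\bf z})\rar g_{i+1}(x,y,{\bf z},d)
  \qquad(0\leq i<n,\ |{\bf z}|=i,\ d\in\{0,1\}).$$
For each $j=1,2$, it contains the following rules, in which the superscript $j$
on $b$, {\it eq}, {\it inc} and {\it ov} is omitted. For $|{\bf z}|=n$,
$$\begin{array}{rcl}
g_n(x,y,{\bf z})\land b(x,{\bf z})\land b(y,{\bf z})
   &\rar&\mathit{eq}_n(x,y,{\bf z}),\\
g_n(x,y,{\bf z})\land\neg b(x,{\bf z})\land\neg b(y,{\bf z})
   &\rar&\mathit{eq}_n(x,y,{\bf z}),\\
g_n(x,y,{\bf z})\land\neg b(x,{\bf z})\land b(y,{\bf z})
   &\rar&\mathit{inc}_n(x,y,{\bf z}),\\
g_n(x,y,{\bf z})\land b(x,{\bf z})\land\neg b(y,{\bf z})
   &\rar&\mathit{ov}_n(x,y,{\bf z}).
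\end{array}$$
For $|{\bf z}|=i<n$,
$$U_{i+1}(x,y,{\bf z},0)\land V_{i+1}(x,y,{\bf z},1)\rar R_i(x,y,{\bf z}),$$
where $(U,V,R)$ ranges over $(\mathit{eq},\mathit{eq},\mathit{eq})$,
$(\mathit{ov},\mathit{ov},\mathit{ov})$,
$(\mathit{inc},\mathit{eq},\mathit{inc})$ and
$(\mathit{ov},\mathit{inc},\mathit{inc})$. The second part ends with the rules
$$\begin{array}{l}
R^1_0(x,y)\land\mathit{eq}^2_0(x,y)\rar h(x,y),\qquad
\mathit{eq}^1_0(x,y)\land R^2_0(x,y)\rar v(x,y),\\
\mathit{ov}^1_0(x,y)\land\mathit{ov}^2_0(x,y)\rar\mathit{init}_0(y),\qquad
h(x,y)\land\mathit{init}_i(x)\rar\mathit{init}_{i+1}(y),
\end{array}$$
where $R\in\{\mathit{inc},\mathit{ov}\}$ and $i<n-1$.

Once the true atoms for $g_0,b^1,b^2$ are chosen, let $\Lambda$ be the least set
of atoms that contains them and is closed under the second part, with negated
atoms evaluated according to that choice. Let $g_0(a,a')\in\Lambda$ and
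$s\in\{0,1\}^i$. Consider the numbers $u$, $u'$ formed by those digits of the
$j$-th coordinates of $a$, $a'$ whose indices begin with $s$. Downward induction
on $i$ shows that $\Lambda$ contains $\mathit{eq}^j_i(a,a',s)$ iff $u'=u$,
contains $\mathit{inc}^j_i(a,a',s)$ iff $u'=u+1$, and contains
$\mathit{ov}^j_i(a,a',s)$ iff all digits of $u$ are 1 and $u'=0$. No other atoms
with these predicates are derived. Hence $h(a,a')\in\Lambda$ implies that the
location of $a'$ is the right neighbor of the location of $a$, and similarly for
$v$ and the upper neighbor. Also $\mathit{init}_i(a)\in\Lambda$ implies that $a$
is located at $(i,0)$. If $g_0$ is identically true and every point is a
location, the converse implications hold as well.

The third part uses the saturation technique of \cite{eg95}. It has a unary
predicate $p_t$ for each tile $t$ and a propositional constant $w$, and consists
of
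$$\begin{array}{ll}
\bigvee_t p_t(x),\qquad w\rar p_t(x),\qquad\neg w\rar\bot,\\
h(x,y)\land p_t(x)\land p_{t'}(y)\rar w&\quad((t,t')\notin\mathit{Hor}),\\
v(x,y)\land p_t(x)\land p_{t'}(y)\rar w&\quad((t,t')\notin\mathit{Ver}),\\
\mathit{init}_i(x)\land p_t(x)\rar w&\quad(i<n,\ t\neq t_i).
\end{array}$$
The program $F$ is guarded, and it can be written in polynomial time.

Assume that there is a tiling, and let $I\models F$. Then $T_I$ includes
$\Lambda$, $w$ and all atoms $p_t(a)$. Let $H$ consist of $\Lambda$ and, for
each element $a$, the atom $p_t(a)$ for the tile $t$ at the location of $a$.
Then $(H,I)\models F$ and $w\notin H$, so that $I$ is not stable.

Assume that there is no tiling. Choose a universe, distinct values for $0$ and
$1$, and the predicates $b^1,b^2$ so that every point is a location, and make
$g_0$ identically true. Let $T_I$ consist of $\Lambda$, $w$ and all atoms
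$p_t(a)$. Then $I\models F$. If $(H,I)\models F$, then $H$ includes $\Lambda$
and at least one atom $p_t(a)$ for each $a$. For each point, select an element
$a$ located there and a tile $t$ with $p_t(a)\in H$. This selection is not a
tiling, so that $w\in H$. Hence $H=T_I$, and $I$ is stable.
\qed

\section{Grounding}\label{sec:gr}

\begin{proposition}\label{prop-gr}
From a pair-safe sentence $F$ one can compute a number $N$ with the following
property. If a finite set {\bf c} consists of $c(F)$ and at least $N$ other
object constants, then $\sm[\gr_{\bf c}[F]]$ and $\sm[F]$ entail the same
variable-free formulas of the signature $\sigma(F)$.
\end{proposition}

\begin{lemma}\label{lem-gr}
Let $F$ be any sentence, and let {\bf c} be a finite set of object constants
containing $c(F)$. Let $I$ be an interpretation of $\sigma(F)\cup{\bf c}$, and
let $J$ be its base, viewed as an interpretation of $\sigma(F)$. Then $I$ is a
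stable model of $\gr_{\bf c}[F]$ iff $T_I=T_J$ and $J$ is a stable model of $F$.
\end{lemma}

\begin{proof}
The elements of $J$ are exactly the values of the constants in {\bf c}. By
induction on formulas, $I\models\gr_{\bf c}[F]$ iff $J\models F$, and
$(H,I)\models\gr_{\bf c}[F]$ iff $(H\cap T_J,J)\models F$. Taking $H=T_J$, we
see that $I$ can be stable only if $T_I=T_J$. In that case the two stability
conditions coincide.
\qed\end{proof}

\medskip\noindent{\it Proof of Proposition~\ref{prop-gr}.}
Up to isomorphism, there are finitely many bases of the signature $\sigma(F)$.
Using Lemma~\ref{lem-ref} for $F^\circ$, determine which of them are bases of
stable models of $F$. For each of these, search for a finite stable model with
that base. The search terminates by Proposition~\ref{prop-fin}. Let $N$ be the
largest size of the models found, or 0 if there are none.

In each of these models, interpret the constants of ${\bf c}\setminus c(F)$ so
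that every element is named; an element may receive several names. By
Lemma~\ref{lem-gr}, the result is a stable model of $\gr_{\bf c}[F]$.
Conversely, by the same lemma, every stable model of $\gr_{\bf c}[F]$ restricts
to a stable model of $F$. Thus the stable models of the two sentences have the
same restrictions to the values of $c(F)$, and these restrictions determine the
truth values of the variable-free formulas of $\sigma(F)$.
\qed

\medskip
Neither condition in the definition of pair-safety can be dropped. Consider the
conjunction of the universal closures of
$$\begin{array}{l}
e(x,y)\lor\neg e(x,y),\qquad\neg e(x,x),\qquad e(x,y)\rar p(x),\qquad
\neg\neg p(x),\\
e(x,y)\land e(y,z)\rar e(x,z).
\end{array}$$
Condition (ii) fails only for the pair $x,z$ in the last formula. The natural
numbers, with $<$ for $e$ and $p$ identically true, form a stable model. In
every stable model $e$ is a strict partial order, and it has no maximal element
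$a$, because $p(a)$ would not be forced. So all stable models are infinite. By
Lemma~\ref{lem-gr}, no grounding of this sentence has a stable model.

The same happens with the sentence
$$\forall x\exists y\,(\neg\neg p(x)\land\neg\neg q(x)\land
  ((e_1(x,y)\land p(y))\lor(e_2(x,y)\land q(y)))),$$
which violates only (i). It has a stable model on the natural numbers, with the
atoms $p(i)$, $q(i)$, $e_1(2i,i)$ and $e_2(2i+1,i)$. In a model with $m$
elements, choose for each $x$ a witness $y$ and a true disjunct, and let $H$
consist of the atoms of the chosen disjuncts. This set contains at most $m$ of
the $2m$ true atoms formed with $p$ and $q$, and it shows that the model is not
stable.

\medskip
The proof of Proposition~\ref{prop-gr} gives no explicit value of $N$, and one
might expect an elementary bound in view of Proposition~\ref{prop-dec}. There is
none. Let $\tow(0)=1$ and $\tow(n+1)=2^{\tow(n)}$.

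\begin{proposition}\label{prop-tow}
For every $n\geq1$ there is a guarded program $F_n$ with $O(n^2)$ symbols that
has a stable model, but no stable model with at most $\tow(n)$ elements.
Consequently, $\gr_{\bf c}[F_n]$ has no stable models if
$c(F_n)\subseteq{\bf c}$ and $|{\bf c}|\leq\tow(n)$.
\end{proposition}

The proof uses the color reduction of Cole and Vishkin \cite{cv86}. Define
$a_1=6$ and $a_{i+1}=2^{a_i/2}$. Then $a_i\geq2\,\tow(i-1)+4$. Indeed, this
holds for $i=1$, and it implies
$a_{i+1}\geq4\,\tow(i)\geq2\,\tow(i)+4$.

Call a tuple {\sl proper} if its adjacent entries are distinct. For a tuple
{\bf x}, let ${\bf x}'$ and ${\bf x}''$ be the results of deleting its last and
its first entry, respectively. A coloring of the proper $i$-tuples over a set is
{\sl good} if ${\bf x}'$ and ${\bf x}''$ have different colors for every proper
$(i+1)$-tuple {\bf x}.

\begin{lemma}\label{lem-col}
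The proper $k$-tuples over a set with at most $a_k$ elements have a good
coloring with six colors.
\end{lemma}

\begin{proof}
For $i=1,\dots,k$, we find a good coloring of the proper $i$-tuples with
$a_{k-i+1}$ colors. For $i=1$, give different colors to all elements. Given the
coloring for $i<k$, write its colors as bit strings of length $a_{k-i}/2$. Color
a proper $(i+1)$-tuple {\bf x} with the pair $(j,d)$, where $j$ is the first
place at which the colors of ${\bf x}'$ and ${\bf x}''$ differ, and $d$ is the
$j$-th bit of the color of ${\bf x}'$. This uses $a_{k-i}$ colors. If
${\bf y}'={\bf x}''$, and {\bf x} and {\bf y} receive the same $j$, then they
receive different bits $d$. So the new coloring is good.
\qed\end{proof}

\medskip\noindent{\it Proof of Proposition~\ref{prop-tow}.}
Let $k=n+1$, and let {\bf x} be $x_0,\dots,x_k$. The program $F_n$ consists of
the universal closures of
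$$\begin{array}{l}
e({\bf x})\lor\neg e({\bf x}),\qquad
e({\bf x})\land x_i=x_{i+1}\rar\bot\qquad(0\leq i<k),\\
e({\bf x})\rar v({\bf x}'),\qquad e({\bf x})\rar v({\bf x}''),\qquad
v({\bf x}')\rar p_1({\bf x}')\lor\dots\lor p_6({\bf x}'),\\
e({\bf x})\land p_j({\bf x}')\land p_j({\bf x}'')\rar w,\qquad
v({\bf x}')\land w\rar p_j({\bf x}')\qquad(1\leq j\leq6),\\
\neg w\rar\bot.
\end{array}$$
Let $I$ be the interpretation on the natural numbers in which $w$ is true and
each of the other predicates holds exactly for the strictly increasing tuples.
It is a model of $F_n$. If $(H,I)\models F_n$, then $H$ contains all true atoms
formed with $e$ and $v$, and at least one atom $p_j({\bf a})$ for each
increasing $k$-tuple {\bf a}. Select one such $j$ for each {\bf a}. By Ramsey's
theorem, there is an increasing $(k+1)$-tuple {\bf b} such that the same $j$ is
selected for ${\bf b}'$ and ${\bf b}''$. Hence $w\in H$, and $H=T_I$. So $I$ is
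stable.

Now let $I$ be a model of $F_n$ with at most $\tow(n)\leq a_k$ elements, and
take the coloring given by Lemma~\ref{lem-col}. For each atom
$e({\bf b})\in T_I$, the tuple {\bf b} is proper. Let $H$ consist of these atoms
together with the corresponding atoms $v({\bf b}')$, $v({\bf b}'')$,
$p_i({\bf b}')$ and $p_j({\bf b}'')$, where $i$ and $j$ are the colors of
${\bf b}'$ and ${\bf b}''$. Since $w\in T_I$, we have $H\subseteq T_I$. Since
the coloring is good, $(H,I)\models F_n$. But $w\notin H$, so that $I$ is not
stable. The last assertion follows by Lemma~\ref{lem-gr}.
\qed

\section{Relation to Guarded Programs and Circumscription}\label{sec:rel}

The closest earlier work is \cite{hvv08}. Its open answer sets correspond to
stable models in which distinct constants have distinct values, a condition that
we can express by variable-free conjuncts. That paper proves decidability for
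loosely guarded programs with choice formulas, and 2EXPTIME-completeness for
guarded ones, under the assumption that the head of a rule contains at most one
positive atom. Proposition~\ref{prop-dec} removes this assumption. To our
knowledge, Proposition~\ref{prop-fin} is new even for the programs that satisfy
it. The programs with ``generalized literals'' studied in the same paper are not
covered by our results; they can express axioms of infinity.

Feier and Heymans \cite{fh13} obtain a bounded model property for forest logic
programs, and observe that it permits reasoning by grounding with additional
constants. The grounding theorem of \cite{llp} is extended in a different
direction, to formulas with function constants, in \cite{bl10}. Guarded
existential rules with negation are treated in \cite{ghkl21} by means of Skolem
terms, so that every element of a model has a name.

For rules (\ref{rule}) in which all $L_i$ are atomic, stable models are the same
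as minimal models, and adding a choice formula makes a predicate fixed. Our
results thus apply to the circumscription of loosely guarded clauses in which
every predicate, of any arity, is minimized or fixed. Lutz and Mani\`ere
\cite{lm24} study the circumscription of the full guarded fragment when only
unary predicates are minimized or fixed. They also find that finite models
suffice and can be nonelementarily large. In their setting the decision problem
is itself nonelementary. If all predicates are minimized and existential
quantifiers are allowed in heads, then reasoning is undecidable even for very
simple guarded rules \cite{dmos25}.

The idea of obtaining finite models by extending partial automorphisms is due to
Gr\"adel \cite{gra99}, who applied it to the guarded fragment of classical logic;
it is extended to clique guards in \cite{ho03}. The use of structural Ramsey
theory to replace arbitrary solutions by finitely describable ones follows
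Bodirsky, Pinsker and Tsankov \cite{bpt13}. Barsukov, Pinsker and Rydval
\cite{bpr25} used that method to show that containment for guarded monotone
strict NP is \nexp-complete. Their problem includes questions like the one
expressed by~(\ref{ex}), and it allows forbidden patterns that are not cliques.
It concerns the failure of one global coloring condition. Stability imposes a
condition on every true atom, including the atoms needed to force other atoms.
Self-supporting sets of types, and the automorphisms in the proof of
Lemma~\ref{lem-self}, serve to resolve this circularity.

\section{Conclusion}

Grounding can be justified without the small predicate property. For pair-safe
sentences, unnamed elements may take part in choices, in recursion and in
disjunctive minimization, and a computable number of additional constants still
suffices to answer all variable-free queries correctly.

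The price can be a tower of exponentials whose height grows with the arity of
the predicates. The procedure of Section~\ref{sec:dec} avoids this price by
working with types and certificates. In the worst case, then, a solver for
non-Herbrand answer set programming can gain a nonelementary factor by not
grounding.

We have not treated unions of conjunctive queries, because the negation of such
a query is in general not preserved under free amalgamation. It would be
interesting to know whether Propositions~\ref{prop-dec} and~\ref{prop-gr} can be
extended to them.

\begin{thebibliography}{99}

\bibitem{bpr25}
A.~Barsukov, M.~Pinsker, and J.~Rydval.
Containment for guarded monotone strict NP.
In {\em Proceedings of ICALP}, 2025.

\bibitem{bl10}
M.~Bartholomew and J.~Lee.
A decidable class of groundable formulas in the general theory of stable models.
In {\em Proceedings of KR}, 2010.

\bibitem{bpt13}
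M.~Bodirsky, M.~Pinsker, and T.~Tsankov.
Decidability of definability.
{\em Journal of Symbolic Logic}, 78(4), 2013.

\bibitem{bgg97}
E.~B\"orger, E.~Gr\"adel, and Y.~Gurevich.
{\em The Classical Decision Problem}. Springer, 1997.

\bibitem{cpv09}
P.~Cabalar, D.~Pearce, and A.~Valverde.
A revised concept of safety for general answer set programs.
In {\em Proceedings of LPNMR}, 2009.

\bibitem{cgk13}
A.~Cal\`\i, G.~Gottlob, and M.~Kifer.
Taming the infinite chase: Query answering under expressive relational
constraints.
{\em Journal of Artificial Intelligence Research}, 48, 2013.

\bibitem{chv74}
V.~Chv\'atal.
The minimality of the Mycielski graph.
In {\em Graphs and Combinatorics}, Lecture Notes in Mathematics 406. Springer,
1974.

\bibitem{cv86}
R.~Cole and U.~Vishkin.
Deterministic coin tossing with applications to optimal parallel list ranking.
{\em Information and Control}, 70(1), 1986.

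\bibitem{dmos25}
F.~Di~Stefano, Q.~Mani\`ere, M.~Ortiz, and M.~\v Simkus.
Minimal model reasoning in description logics: Don't try this at home!
In {\em Proceedings of KR}, 2025. arXiv:2508.05350.

\bibitem{eg95}
T.~Eiter and G.~Gottlob.
On the computational cost of disjunctive logic programming: Propositional case.
{\em Annals of Mathematics and Artificial Intelligence}, 15, 1995.

\bibitem{ehn21}
D.~Evans, J.~Hubi\v cka, and J.~Ne\v set\v ril.
Ramsey properties and extending partial automorphisms for classes of finite
structures.
{\em Fundamenta Mathematicae}, 253, 2021.

\bibitem{fh13}
C.~Feier and S.~Heymans.
Reasoning with forest logic programs and f-hybrid knowledge bases.
{\em Theory and Practice of Logic Programming}, 13(3), 2013. arXiv:1110.2773.

\bibitem{fll07}
P.~Ferraris, J.~Lee, and V.~Lifschitz.
A new perspective on stable models.
In {\em Proceedings of IJCAI}, 2007.

\bibitem{ghkl21}
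G.~Gottlob, A.~Hernich, C.~Kupke, and T.~Lukasiewicz.
Stable model semantics for guarded existential rules and description logics:
Decidability and complexity.
{\em Journal of the ACM}, 68(5), 2021.

\bibitem{gra99}
E.~Gr\"adel.
On the restraining power of guards.
{\em Journal of Symbolic Logic}, 64(4), 1999.

\bibitem{hvv08}
S.~Heymans, D.~Van~Nieuwenborgh, and D.~Vermeir.
Open answer set programming with guarded programs.
{\em ACM Transactions on Computational Logic}, 9(4), 2008. arXiv:cs/0603025.

\bibitem{ho03}
I.~Hodkinson and M.~Otto.
Finite conformal hypergraph covers and Gaifman cliques in finite structures.
{\em Bulletin of Symbolic Logic}, 9(3), 2003.

\bibitem{llp}
J.~Lee, V.~Lifschitz, and R.~Palla.
Safe formulas in the general theory of stable models.
arXiv:2307.09166, 2023. Preliminary report in {\em Proceedings of ICLP}, 2008.

\bibitem{lpv07}
V.~Lifschitz, D.~Pearce, and A.~Valverde.
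A characterization of strong equivalence for logic programs with variables.
In {\em Proceedings of LPNMR}, 2007.

\bibitem{lm24}
C.~Lutz and Q.~Mani\`ere.
Adding circumscription to decidable fragments of first-order logic: A complexity
rollercoaster.
In {\em Proceedings of KR}, 2024. arXiv:2407.20822.

\bibitem{nr77}
J.~Ne\v set\v ril and V.~R\"odl.
Partitions of finite relational and set systems.
{\em Journal of Combinatorial Theory, Series A}, 22(3), 1977.

\end{thebibliography}
\end{document}
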